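\documentclass[12pt]{amsart}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title[The miss distance of large groups of pursuers]
{On the miss distance of large groups of pursuers with geometric and integral constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{differential game; pursuer; evader; integral constraint; miss distance; Hardy operator}

\begin{abstract}
We study a simple motion game of fixed duration in $\R^d$ in which groups of pursuers start from finitely many fixed points. Each group has a geometric or an integral constraint, and the evader has an integral constraint. The payoff is the terminal distance from the evader to the nearest pursuer. Suppose that the attainability balls of the pursuers cover that of the evader, but exact capture cannot be forced. If every group has $N$ members, we prove that the upper and lower values equal $N^{-\frac1d\frac{1+\kappa}{1-\kappa}}$ up to powers of $\log N$, where $\kappa\in[0,1)$ is given explicitly by the attainability balls. We also find the exact exponent when the group sizes are different powers of $N$.
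\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

In a pursuit game of fixed duration, the pursuers are judged by how close they are to the evader at a prescribed time. The foundations of the subject are laid in the books of Isaacs \cite{isa}, Krasovskii \cite{kra} and Petrosyan \cite{pet}. Usually the team of pursuers is given and the value of the game is sought. In practice it may be easier to send more vehicles from the existing bases than to build better ones. One then wants to know how much accuracy the extra vehicles buy, and whether this depends on their being limited in speed or in energy.

Ibragimov \cite{ibr1} expressed the value of a game with countably many pursuers and geometric constraints as a covering radius $\gamma$: the least amount by which the attainability balls of the pursuers must be enlarged to cover that of the evader. His Assumption (A) requires all pursuers to start on one side of a hyperplane through the evader. Value formulas under integral constraints are given by Ibragimov and Salimi \cite{ibr2} and by Salimi and Ferrara \cite{sf}, and evasion under such constraints is studied in \cite{ibr3}. The game considered here, with pursuers of both kinds and an integrally constrained evader, was posed in $\ell_2$ by Salimi, Ibragimov, Siegmund and Sharifi \cite{siss}. They show that a pursuer with an integral constraint captures the evader whenever the latter ends in a certain half-space. Adamu, Badakaya and Salimi \cite{abs} consider the case in which all pursuers have geometric constraints; see Remark \ref{rem}. We know of no earlier result on the rate at which the value decreases with the number of pursuers.

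Here we determine this rate in $\R^d$, with $d$ and the finitely many starting points fixed, and without Assumption (A). Let $\gamma=0$. By spreading over their attainability balls, groups of $N$ pursuers achieve a miss of order $N^{-1/d}$ without watching the evader. We show that, up to logarithms, a team with only geometric constraints can do no better, whatever its fixed speeds. Pursuers with integral constraints can do much better, even if each is weaker than the evader. Unless exact capture can be forced, the optimal miss is
\[
 N^{-\frac1d\cdot\frac{1+\kappa}{1-\kappa}}
\]
up to powers of $\log N$. To obtain $\kappa^2$, divide the energy that the best placed pursuer has to spare on a trip to a point $z$ by the energy that the evader has to spare, and take the infimum over $z$. A pursuer with a geometric constraint counts as having nothing to spare. The exponent interpolates between blind covering ($\kappa=0$) and the exact capture of \cite{siss} ($\kappa=1$).

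The pursuit strategy rests on a weighted form of the fact that the identity minus the Hardy operator is an isometry of $L_2$ \cite{bhs,kmp}. For the matching bound the evader steers toward a Brownian target. The use of an auxiliary Brownian motion in a deterministic game goes back to Krasovskii's stochastic program synthesis \cite{kra}, and exponentials of quadratic forms are standard in risk-sensitive control \cite{jac}. A related trade-off between advance information and disturbance attenuation appears in \cite{mdd}.

Section 2 contains the definitions. In Section 3 we construct a strategy for a single group. In Section 4 we state the main theorem, prove the evasion estimate, and finish with an example.

\section{Formulation of the Problem}

Fix $d\ge1$ and $\theta>0$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the inner product and norm of $\R^d$, $B(x,r)$ for a closed ball, and $\|\cdot\|$ for the norm of $L_2([0,\theta],\R^d)$. Let $\{1,\dots,m\}$ be the disjoint union of $I$ and $J$, either of which may be empty. Fix points $y_0,x_{n0}\in\R^d$ and positive numbers $\sigma,\rho_n,s_n$ for $1\le n\le m$. For $N\ge1$, the $n$th \emph{group} consists of $N_n=\lceil N^{s_n}\rceil$ pursuers, and the players move by
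\begin{equation}\label{game}
\begin{array}{llll}
 (P_{nl}):&\dot x_{nl}=u_{nl}(t),& x_{nl}(0)=x_{n0},& 1\le n\le m,\ 1\le l\le N_n,\\[1ex]
 (E):&\dot y=v(t),& y(0)=y_0.
\end{array}
\end{equation}

\begin{definition}[Admissible controls]
Measurable controls are \emph{admissible} if

(a) $\|u_{nl}\|\le\rho_n$ for $n\in I$ (\emph{integral pursuers});

(b) $|u_{nl}(t)|\le\rho_n$ for almost all $t$, for $n\in J$ (\emph{geometric pursuers});

(c) $\|v\|\le\sigma$.

\noindent The constraints apply to each pursuer separately. We write $u=(u_{nl})$.
\end{definition}

\begin{definition}[Admissible strategies]
(a) An \emph{admissible strategy of the pursuers} is a map $U$ from admissible controls $v$ to admissible controls $u$ which is nonanticipative \cite{ek}: if $v=v'$ a.e.\ on $[0,t]$, then $U(v)=U(v')$ a.e.\ on $[0,t]$.

(b) An \emph{admissible strategy $V$ of the evader} consists of a finite partition of $[0,\theta]$ and a rule which, at the start of each interval, selects a constant velocity for that interval from the past controls of the pursuers. The resulting control must always be admissible.
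\end{definition}

Thus the pursuers may use the current value $v(t)$, as in \cite{siss}, and both sides may remember the past.

\begin{definition}[Upper and lower values]
We put
\[
 \Gamma_N^+=\inf_U\sup_v\min_{n,l}|x_{nl}(\theta)-y(\theta)|,\qquad
 \Gamma_N^-=\sup_V\inf_u\min_{n,l}|x_{nl}(\theta)-y(\theta)|.
\]
\end{definition}

A pair $(U,V)$ determines a play, interval by interval, so $\Gamma_N^-\le\Gamma_N^+$. We shall bound $\Gamma_N^+$ from above and $\Gamma_N^-$ from below, and therefore do not need their equality. The letter $C$ denotes positive constants which may depend on the fixed data and may change from line to line.

\section{An Auxiliary Game}

Put $R_0=\sigma\sqrt\theta$, $R_n=\rho_n\sqrt\theta$ for $n\in I$, and $R_n=\rho_n\theta$ for $n\in J$. At time $\theta$ the evader can be anywhere in $G_0=B(y_0,R_0)$, and a member of the $n$th group anywhere in $G_n=B(x_{n0},R_n)$. Define
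\[
 \pi_0(z)=R_0^2-|z-y_0|^2,\qquad \pi_n(z)=R_n^2-|z-x_{n0}|^2,\qquad
 \beta(k)=\frac{1-k}{1+k}.
\]
For a player with an integral constraint, $\pi_n(z)/\theta$ is the energy left after moving to $z$ with constant velocity. Note that $-2\le\beta'(k)<0$ for $k\ge0$. The change of time $t\mapsto t/\theta$ preserves the balls and the values. In all lemmas and proofs we therefore take $\theta=1$, so that $R_0=\sigma$ and $R_n=\rho_n$.

In this section there is one group, with initial point $x_0$ and resource $\rho$. Let $\pi(z)=\rho^2-|z-x_0|^2$ and
\[
 X(\kappa)=\{z\in\R^d:\ \pi(z)\ge\kappa^2\pi_0(z)\},\qquad 0\le\kappa\le1.
\]
The set $X(0)$ is the attainability ball of the group, and $X(1)$ is the half-space of \cite{siss} (empty or all of $\R^d$ if $x_0=y_0$).

We agree that an integral pursuer stops for good once it has spent the energy $\rho^2$. This makes all the strategies below admissible. It has no effect on a pursuer whose prescribed control has norm at most $\rho$.

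\begin{lemma}[{\cite[Lemma 3.1]{siss}}]\label{exact}
A single integral pursuer has an admissible strategy with $x(1)=y(1)$ whenever $y(1)\in X(1)$.
\end{lemma}

\begin{proof}
Take $u=v+y_0-x_0$, which leads to the point $z=y(1)$. It suffices to note that
\begin{equation}\label{par}
 \|v+y_0-x_0\|^2=\|v\|^2-|z-y_0|^2+|z-x_0|^2\le\rho^2+\pi_0(z)-\pi(z).
\end{equation}
\end{proof}

The next lemma gives a number of pursuers that suffices to guard $X(\kappa)$ when $\kappa<1$.

\begin{lemma}\label{pursuit}
Let $0\le\kappa<1$ if the group is integral, and $\kappa=0$ if it is geometric. There is a constant $C$ such that, for all small $\varepsilon>0$, a group of at most
\[
 C\varepsilon^{-d\beta(\kappa)}\big(\log\tfrac1\varepsilon\big)^{2d+1}
\]
pursuers has an admissible strategy under which some pursuer ends within $C\varepsilon$ of $y(1)$ whenever $y(1)\in X(\kappa)$.
\end{lemma}

\begin{proof}
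If $\kappa=0$, the pursuers move with constant velocities to the points of an $\varepsilon$-net of $B(x_0,\rho)$. Let $\kappa>0$, and place the origin at $x_0$.

We use the time variable $\xi=t/(1-t)\in[0,\infty)$ and the \emph{aim points}
\[
 A(\xi)=x(t)+(1-t)u(t),\qquad Z(\xi)=y(t)+(1-t)v(t).
\]
For every $z\in\R^d$, differentiation shows that
\begin{gather}
 \int_0^t|u|^2\dd t'+\frac{|z-x(t)|^2}{1-t}=|z-x_0|^2+\int_0^\xi|A-z|^2\dd\zeta,\label{energy}\\
 (1+\xi)\big(x(t)-z\big)=x_0-z+\int_0^\xi(A-z)\dd\zeta.\label{position}
\end{gather}
In particular, prescribing $A$ determines $x$ and $u$ in a nonanticipative way. Put
\[
 \ell=\log\frac1\varepsilon,\qquad k=\kappa-\frac1\ell>0,\qquad a=\frac k{1+k},\qquad b=1-2a=\beta(k).
\]
Then $kb/a=1-k$ and $\beta(\kappa)\le b\le\beta(\kappa)+2/\ell$.

\emph{The strategy.} One special pursuer uses $u=\rho(\rho^2+\varepsilon)^{-1/2}(v+y_0-x_0)$. The others carry labels $(r,c)$. Here $r$ runs over the numbers $2^j\sqrt\varepsilon<2\sigma$ with integer $j\ge1$. For each $r$ we put
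\[
 \xi_0=\Big(\frac r{4\rho\ell}\Big)^2<\xi_1=\Big(\frac r\varepsilon\Big)^2,
\]
and let $c$ run over a net of the ball $B(0,2r\xi_0^{-b/2})$ with mesh $r\sqrt b\,\xi_1^{-b/2}/(4\ell)$. The ratio of the radius to the mesh is
\[
 8\ell\, b^{-1/2}(4\rho\ell/\varepsilon)^b\le C\ell^2\varepsilon^{-\beta(\kappa)}.
\]
There are at most $C\ell$ values of $r$, so the number of pursuers is as stated. The pursuer $(r,c)$ stands still for $\xi<\xi_0$ and for $\xi>\xi_1$. In between it uses
\begin{equation}\label{strategy}
 A(\xi)=kZ(\xi)+\xi^{-a}\Big(c+kb\int_{\xi_0}^\xi\zeta^{a-1}Z(\zeta)\dd\zeta\Big).
\end{equation}

\emph{Choice of the successful pursuer.} Let $v$ be admissible with $z=y(1)\in X(\kappa)$, and put $p=\sqrt{\pi_0(z)}$. Then $\pi(z)\ge\kappa^2p^2$, and in particular $|z|\le\rho$. If $p^2\le\varepsilon$, then by \eqref{par} the special pursuer has enough energy. It ends at $\rho(\rho^2+\varepsilon)^{-1/2}z$, within $\varepsilon/(2\rho)$ of $z$.

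Otherwise choose $r$ with $r/2<p\le r$, and put $f=Z-z$. We apply \eqref{energy} to the evader. Since $|z-y(t)|^2\le(1-t)\int_t^1|v|^2$, it gives
\[
 \int_0^\infty|f|^2\dd\xi\le p^2.
\]
As $a<1/2$, the function $F(\xi)=\xi^{-a}\int_\xi^\infty\zeta^{a-1}f(\zeta)\dd\zeta$ is well defined for $\xi>0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
 b\,\xi|F(\xi)|^2\le\int_\xi^\infty|f|^2\dd\zeta.
\end{equation}
From $\xi F'=-aF-f$ we get $|f-bF|^2=|f|^2+b(\xi|F|^2)'$. The boundary term at infinity vanishes by \eqref{CS}, and hence
\begin{equation}\label{hardy}
 \int_{\xi_0}^\infty|f-bF|^2\dd\xi\le p^2.
\end{equation}
Substituting $Z=z+f$ in \eqref{strategy} and using $kb/a=1-k$, we obtain
\begin{equation}\label{error}
 A-z=k(f-bF)+(c-c^*)\xi^{-a}\qquad\text{on }[\xi_0,\xi_1],
\end{equation}
where $c^*=\xi_0^a\big((1-k)z-kbF(\xi_0)\big)$. By \eqref{CS},
\[
 |c^*|\le\xi_0^{-b/2}\big(\rho\sqrt{\xi_0}+p\big)\le2r\xi_0^{-b/2}.
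\]
So there is a pursuer $(r,c)$ for which $|c-c^*|$ is at most the mesh.

\emph{Its energy and miss.} The norm of $\xi^{-a}$ in $L_2(0,\xi_1)$ is $\xi_1^{b/2}/\sqrt b$, and $A=0$ on $[0,\xi_0)$. Thus \eqref{hardy} and \eqref{error} give
\[
 \Big(\int_0^{\xi_1}|A-z|^2\dd\xi\Big)^{1/2}\le\rho\sqrt{\xi_0}+kp+\frac r{4\ell}
 =kp+\frac r{2\ell}\le\kappa p.
\]
By \eqref{energy}, this pursuer spends at most $|z|^2+\kappa^2p^2\le\rho^2$. By \eqref{position}, its final distance from $z$ is at most $\rho/\xi_1+r/\sqrt{\xi_1}\le(\rho+1)\varepsilon$.
\end{proof}

\section{Main Result}

We return to the game \eqref{game}. Let $X_n(\kappa)=\{z:\pi_n(z)\ge\kappa^2\pi_0(z)\}$, and let
\[
 \gamma=\max_{z\in G_0}\ \min_{1\le n\le m}\operatorname{dist}(z,G_n)
\]
be the covering radius. For $z\in G_n\cap\operatorname{int}G_0$ define
\[
 \kappa_n(z)=\begin{cases}\min\big\{1,\sqrt{\pi_n(z)/\pi_0(z)}\big\},& n\in I,\\ 0,& n\in J,\end{cases}
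\]
and put
\begin{equation}\label{alpha}
 \alpha(z)=\max_{n\ge1:\ z\in G_n}\frac{s_n}d\cdot\frac{1+\kappa_n(z)}{1-\kappa_n(z)},\qquad
 \alpha_*=\inf_{z\in\operatorname{int}G_0}\alpha(z).
\end{equation}
An empty maximum is $0$, and a term with $\kappa_n(z)=1$ is $\infty$.

\begin{theorem}\label{main}
In the game \eqref{game} exactly one of the following cases occurs.

\textup{(a)} $\gamma>0$. Then $\Gamma_N^-$ and $\Gamma_N^+$ tend to $\gamma$ as $N\to\infty$.

\textup{(b)} $G_0\subset\bigcup_{n\in I}X_n(1)$. Then $\Gamma_N^-=\Gamma_N^+=0$ for all $N\ge1$.

\textup{(c)} $\gamma=0$ and $G_0\not\subset\bigcup_{n\in I}X_n(1)$. Then $0<\alpha_*<\infty$, and there is a constant $C$ such that, for all sufficiently large $N$,
\begin{equation}\label{law}
 N^{-\alpha_*}(\log N)^{-C}\le\Gamma_N^-\le\Gamma_N^+\le N^{-\alpha_*}(\log N)^{C}.
\end{equation}
\end{theorem}

Part (a) is elementary and part (b) follows from Lemma \ref{exact}; the new statement is (c). If all $s_n$ equal $1$, its exponent is $\frac1d\frac{1+\kappa}{1-\kappa}$ with $\kappa=\inf_z\max_n\kappa_n(z)$, as in the introduction.

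The lower bound in \eqref{law} needs two lemmas. The first estimates the probability that a Brownian target can be reached with a given fraction of the energy used by a player who always aims at it.

\begin{lemma}\label{brown}
Let $0<\Delta<h$ and $T=h-\Delta$. Let $W$ be a standard Brownian motion in $\R^d$ with respect to a filtration $(\mathcal F_t)$. Let $Q_0$ be an $\mathcal F_0$-measurable vector, and let $w$ be progressively measurable with $\int_0^T|w|^2\dd t<\infty$ almost surely. Put
\begin{gather*}
 M_t=\int_0^{\min\{t,T\}}\frac{\mathrm{d}W_{t'}}{h-t'},\qquad Q_t=Q_0+W_t-\int_0^tw\dd t',\\
 \cE=\int_0^h|M_t|^2\dd t,\qquad \cP=\int_0^T|w|^2\dd t+\frac{|Q_T|^2}\Delta.
\end{gather*}
Then
\begin{equation}\label{moments}
 \Ex\, e^{-\cE}\le(\Delta/h)^{d/2},\qquad \Ex\, e^{\cE/8}\le(h/\Delta)^{d/4},
\end{equation}
and for every $k>0$,
\begin{equation}\label{key}
 \Prob(\cP\le k^2\cE)\le(\Delta/h)^{d\beta(k)/2}.
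\end{equation}
\end{lemma}

\begin{proof}
For $0\le t\le T$ write $\tau=h-t$, $S=Q/\tau$, $D=S-k^2M$, and
\[
 \cE_t=\int_0^t|M|^2\dd t'+\tau|M_t|^2,\qquad \cP_t=\int_0^t|w|^2\dd t'+\tau|S_t|^2.
\]
Then $\cE_T=\cE$ and $\cP_T=\cP$. Since $\tau\dd M=\mathrm{d}W$ and $\tau\dd S=\mathrm{d}W+(S-w)\dd t$, It\^o's formula gives
\begin{align*}
 \mathrm{d}\cE_t&=2(M,\mathrm{d}W)+\frac d\tau\dd t,\\
 \mathrm{d}\cP_t&=2(S,\mathrm{d}W)+\Big(|S-w|^2+\frac d\tau\Big)\dd t,\\
 \mathrm{d}(\tau|D|^2)&=2(1-k^2)(D,\mathrm{d}W)+\Big(2(D,S-w)-|D|^2+(1-k^2)^2\frac d\tau\Big)\dd t.
\end{align*}
A stochastic exponential has expectation at most $1$. Apply this to the martingale $2\nu\int(M,\mathrm{d}W)$, where $\nu\in\R$, and use $\int_0^T|M|^2\dd t\le\cE$. We obtain
\[
 \Ex\exp\big((\nu-2\nu^2)\cE\big)\le(h/\Delta)^{d\nu}.
\]
The values $\nu=-1/2$ and $\nu=1/4$ give \eqref{moments}.

Now let
\[
 Y_t=k^2\cE_t-\cP_t+\frac{\tau|D_t|^2}{1+k}.
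\]
Then $Y_0=-k|Q_0|^2/((1+k)h)\le0$. Combining the three differentials and completing the square, we find
\[
 \mathrm{d}Y=-2k(D,\mathrm{d}W)-\Big(\Big|S-w-\frac D{1+k}\Big|^2+\frac{k|D|^2}{(1+k)^2}+k(1-k^2)\frac d\tau\Big)\dd t.
\]
Put $\lambda=1/(2k(1+k)^2)$ and $\widehat D=D/(1+k)^2$. Dropping the square that contains $w$, we get
\[
 \lambda Y_T\le-\int_0^T(\widehat D,\mathrm{d}W)-\frac12\int_0^T|\widehat D|^2\dd t-\frac{d\beta(k)}2\log\frac h\Delta.
\]
Hence $\Ex\,e^{\lambda Y_T}\le(\Delta/h)^{d\beta(k)/2}$. Since $\cP\le k^2\cE$ implies $Y_T\ge0$, this proves \eqref{key}.
\end{proof}

The process $M$ does not depend on $k$. For this reason one random motion of the evader works against all groups at once. For $z\in\operatorname{int}G_0$, let $\mu(z)>0$ be the smallest of the numbers $1$, $\sqrt{\pi_0(z)}$, and $\operatorname{dist}(z,G_n)$ for those $n$ with $z\notin G_n$.

\begin{lemma}\label{evasion}
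For every $q>0$ there is $L_0>1$, independent of $N$, with the following property. Let $L\ge L_0$ and $\delta=L^{-2q-3}$. If a point $z\in\operatorname{int}G_0$ satisfies $\mu(z)\ge L^{-q}$ and
\begin{equation}\label{few}
 \sum_{n\ge1:\ z\in G_n}N_n\,e^{-dL\beta(\kappa_n(z))/2}\le\delta^{2d+1},
\end{equation}
then $\Gamma_N^-\ge\delta e^{-L/2}$.
\end{lemma}

\begin{proof}
Throughout, $L$ is large and the constants do not depend on $z$, $L$ or $N$. Put
\[
 \Delta=e^{-L},\qquad T=1-\Delta,\qquad \varepsilon=\delta\sqrt\Delta,\qquad r=\sqrt{\pi_0(z)}.
\]
Then $\delta\le r^2L^{-3}$ and $r\le\sigma$. Also, \eqref{few} forces $\kappa_n(z)<1$ whenever $z\in G_n$.

\emph{A random motion of the evader.} Take $W$, $M$ and $\cE=\|M\|^2$ from Lemma \ref{brown} with $h=1$. By \eqref{moments}, the probability that $\cE\notin[dL/4,3dL]$ is at most $2e^{-dL/8}$. On the other hand, $\Prob(|W_T|\le\delta)\ge\delta^d/C$. The interval $[\sqrt{dL/4},\sqrt{3dL}]$ is covered by $CL^2$ intervals $[\Lambda,(1+L^{-2})\Lambda]$ whose left ends belong to it. So for one such deterministic $\Lambda$, the event
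\[
 \Omega_0=\big\{|W_T|\le\delta,\ \ \Lambda\le\|M\|\le(1+L^{-2})\Lambda\big\}
\]
satisfies
\begin{equation}\label{good}
 \Prob(\Omega_0)\ge\delta^dL^{-2}/C.
\end{equation}
Define
\[
 \eta=\frac{r(1-L^{-2})}{(1+L^{-2})\Lambda},\qquad v(t)=z-y_0+\eta M_t.
\]
Then $rL^{-1/2}/C\le\eta\le1$. Since $\int_0^1M_t\dd t=W_T$, the motion generated by $v$ ends at $y(1)=z+\eta W_T$. On $\Omega_0$ we have
\begin{equation}\label{window}
 r(1-2L^{-2})\le\eta\|M\|\le r(1-L^{-2}),
\end{equation}
and therefore
\begin{equation}\label{budget}
\begin{split}
 \|v\|^2&=|z-y_0|^2+2\eta(z-y_0,W_T)+\eta^2\|M\|^2\\
 &\le\sigma^2+2\sigma\delta-r^2L^{-2}<\sigma^2.
\end{split}
\end{equation}

\emph{The chance of one pursuer.} Let a member of the $n$th group use a progressively measurable control $u$ which is admissible for every outcome. Denote its motion by $x$, and let $H=\Omega_0\cap\{|x(1)-y(1)|\le2\varepsilon\}$. On $H$ we have $|x(1)-z|\le3\delta<\mu(z)$, so $H$ is empty if $z\notin G_n$. We claim that
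\begin{equation}\label{one}
 \Prob(H)\le C\delta^{-d}e^{-dL\beta(\kappa_n(z))/2}\qquad\text{if }z\in G_n.
\end{equation}
Put $w=(u-z+x_{n0})/\eta$ and $Q_t=W_t-\int_0^tw\dd t'$. Then
\[
 Q_T=\frac{y(1)-x(1)}\eta+\int_T^1w\dd t.
\]
By the Cauchy--Schwarz and triangle inequalities, on $H$ and for $0\le t_0<T$,
\begin{equation}\label{cost}
 \Big(\int_{t_0}^T|w|^2\dd t+\frac{|Q_T|^2}\Delta\Big)^{1/2}
 \le\Big(\int_{t_0}^1|w|^2\dd t\Big)^{1/2}+\frac{2\delta}\eta.
\end{equation}

Let first $n\in I$, and write $\kappa=\kappa_n(z)$, so that $\pi_n(z)=\kappa^2r^2$. On $H$,
\[
 \eta^2\|w\|^2=\|u\|^2-|z-x_{n0}|^2-2(z-x_{n0},x(1)-z)\le\kappa^2r^2+6\rho_n\delta.
\]
Together with \eqref{cost} for $t_0=0$ and with \eqref{window}, this gives
\[
 \eta\sqrt{\cP}\le r(\kappa+CL^{-3/2})\le(\kappa+L^{-1})\,\eta\sqrt{\cE}.
\]
Now \eqref{key} with $k=\kappa+1/L$ yields $\Prob(H)\le e^de^{-dL\beta(\kappa)/2}$.

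Let now $n\in J$. Then $|w|\le2\rho_n/\eta$. Apply Lemma \ref{brown} on the final interval of length $h=\delta^2>\Delta$, that is, to the Brownian motion $W_{1-h+t}-W_{1-h}$ and the initial vector $Q_{1-h}$. Denote the resulting quantities by $\cE'$ and $\cP'$. By \eqref{cost} with $t_0=1-h$, on $H$ we have
\[
 \sqrt{\cP'}\le(2\rho_n+2)\delta/\eta\le1/L.
\]
So on $H$ either $\cE'\le1$ or $\cP'\le L^{-2}\cE'$. By \eqref{moments} and \eqref{key},
\[
 \Prob(H)\le e(\Delta/h)^{d/2}+(\Delta/h)^{d\beta(1/L)/2}\le C\delta^{-d}e^{-dL/2}.
\]
This proves \eqref{one}.

\emph{A deterministic strategy.} For an integer $K\ge1$, let $v^K$ be equal on $[j/K,(j+1)/K)$ to $v(j/K)$, with each coordinate rounded down to a multiple of $1/K$. Let $y^K$ be the corresponding motion. The paths of $v$ are continuous, so $v^K\to v$ uniformly, almost surely. In view of \eqref{budget}, we can fix $K$ so that the event
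\[
 \Omega_1=\Omega_0\cap\big\{\|v^K\|\le\sigma,\ |y^K(1)-y(1)|\le\varepsilon\big\}
\]
has probability at least $\Prob(\Omega_0)/2$.

Consider the following game of $K$ rounds. In each round the evader announces a velocity from $K^{-1}\mathbb Z^d$ for the next interval of length $1/K$, and then the pursuers choose their controls on that interval. All players must stay within their constraints, which the zero control always allows. The pursuers win if the payoff is at most $\varepsilon$. This is a game of perfect information and finite length, so by backward induction one side has a winning strategy.

Suppose that the pursuers have one. Play it against $v^K$, replaced by zero from the first round in which it would exceed the evader's resource. On $[j/K,(j+1)/K)$, the controls of the pursuers are then determined by an $\mathcal F_{j/K}$-measurable variable with countably many values. Hence they are progressively measurable, and \eqref{one} applies to them. On $\Omega_1$ some pursuer ends within $\varepsilon$ of $y^K(1)$, and so within $2\varepsilon$ of $y(1)$. Summing \eqref{one} over all pursuers and using \eqref{few}, we get
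\[
 \Prob(\Omega_1)\le C\delta^{d+1}\le C\delta^dL^{-3}.
\]
For large $L$ this contradicts \eqref{good}. Thus the evader has a winning strategy. It is an admissible strategy in the game \eqref{game}, so $\Gamma_N^-\ge\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $G_0\cap X_n(1)\subset G_n$, the inclusion in (b) implies $\gamma=0$. So exactly one case occurs.

The evader secures $\gamma$ by moving with constant velocity to a point at which the maximum defining $\gamma$ is attained. The pursuers secure $\gamma+o(1)$ by moving to finer and finer nets of the balls $G_n$. This proves (a), and Lemma \ref{exact} proves (b).

Assume (c). Every point of $G_0$ lies in some $G_n$, so $\alpha_*\ge\min_ns_n/d>0$. The closed set $\bigcup_{n\in I}X_n(1)$ does not contain $G_0$. It therefore misses an interior point of $G_0$, and $\alpha_*<\infty$.

We first prove the upper bound. Call the $n$th group \emph{active} if $n\in I$ or $s_n\ge d\alpha_*$. For an active group define $k_n\in[0,1)$ by
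\[
 \beta(k_n)=\min\{1,\,s_n/(d\alpha_*)\}.
\]
In particular, $k_n=0$ for an active geometric group. By \eqref{alpha}, for every $z\in\operatorname{int}G_0$ there is $n$ with $z\in G_n$ and $\beta(\kappa_n(z))\le s_n/(d\alpha_*)$. This group is active and $z\in X_n(k_n)$. The sets $X_n(k_n)$ of the active groups are closed, so they cover all of $G_0$.

Let each active group use the strategy of Lemma \ref{pursuit} with $\kappa=k_n$ and $\varepsilon=N^{-\alpha_*}(\log N)^{K}$. The $n$th group then needs at most
\[
 C\varepsilon^{-s_n/\alpha_*}(\log N)^{2d+1}=CN^{s_n}(\log N)^{2d+1-Ks_n/\alpha_*}
\]
members. For a sufficiently large constant $K$ and all large $N$, this is at most $N_n$. The remaining pursuers stand still, and $\Gamma_N^+\le C\varepsilon$.

We turn to the lower bound. The infimum in \eqref{alpha} need not be attained, so we let $z$ depend on $N$. The functions $\mu(z)$ and $\alpha(z)$, the latter on the set where it is finite, are semialgebraic. By the Tarski--Seidenberg theorem, so is the positive function
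\[
 \varphi(L)=\sup\{\mu(z):\ z\in\operatorname{int}G_0,\ \alpha(z)\le\alpha_*+1/L\},\qquad L>1.
\]
A semialgebraic function of one variable is bounded near infinity by a power of the variable \cite[Section 2.6]{bcr}. Applying this to $1/\varphi$, we find $q>0$ such that for every large $L$ there is a point $z$ with
\[
 \mu(z)\ge L^{-q},\qquad \alpha(z)\le\alpha_*+1/L.
\]
Take $L=2\alpha_*(\log N+K\log\log N)$, where now $K\min_ns_n>(2q+3)(2d+1)$. Whenever $z\in G_n$,
\[
 \frac{dL\beta(\kappa_n(z))}2\ge\frac{s_nL}{2(\alpha_*+1/L)}
 \ge s_n\Big(\log N+K\log\log N-\frac1{2\alpha_*^2}\Big).
\]
Hence the $n$th term of \eqref{few} is at most $C(\log N)^{-Ks_n}$, and \eqref{few} holds for large $N$. Lemma \ref{evasion} gives
\[
 \Gamma_N^-\ge L^{-2q-3}N^{-\alpha_*}(\log N)^{-K\alpha_*},
\]
which completes the proof of \eqref{law}.
\end{proof}

\begin{remark}\label{rem}
Adding pursuers cannot increase the lower value. So Theorem \ref{main} shows that a finite team can force capture at time $\theta$ if and only if the sets $X_n(1)$ of its integral members cover $G_0$. In particular, a finite team of geometric pursuers never can. This remains true in $\ell_2$, as one sees by projecting the pursuers onto a finite-dimensional subspace that contains all initial points.

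For this reason we have not used the capture statements for geometric pursuers in \cite{siss,abs}. The control in \cite[Lemma 3.2]{siss} satisfies $|u|^2=\rho^2-\sigma^2+|v|^2$ before capture, so it violates the geometric constraint when $|v(t)|>\sigma$. (We cite the preprint; in the journal version the evader has a geometric constraint.) The control in \cite[formula (9)]{abs} contains $\int_0^\theta v\dd t$, so it anticipates the evader's motion.
\end{remark}

The following example shows how groups of the two kinds combine.

\begin{example}
Let $d=2$, $\theta=1$, $y_0=0$ and $\sigma=6$. Place $N$ integral pursuers with $\rho_n=5$ at each of the points $(\pm4,0)$, $(0,\pm4)$. Every pursuer is weaker than the evader. For $|z|<6$,
\[
 \max_{1\le n\le4}\frac{\pi_n(z)}{\pi_0(z)}=1-\frac{27-8\max\{|z_1|,|z_2|\}}{36-|z|^2}.
\]
On the circle $|z|=t\sqrt2$ this is smallest on the diagonals, where it equals
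\[
 g(t)=1-\frac{27-8t}{36-2t^2}.
\]
The derivative of $g$ has the sign of $16t^2-108t+288$, which is always positive. Since $g(0)=1/4$, we are in case (c) with $\kappa=1/2$. Up to logarithmic factors the optimal miss is $N^{-3/2}$, whereas blind covering gives $N^{-1/2}$.

Now add $\lceil N^s\rceil$ geometric pursuers of speed $3\sqrt2$ at the origin. On their own they cannot guarantee a miss below $6-3\sqrt2$. On their attainability disc the infimum of $\alpha(z)$ is $\max\{3/2,s/2\}$. Outside it, the infimum is determined by $g(3)=5/6$ and equals $11/2+\sqrt{30}$. Therefore
\[
 \alpha_*=\min\Big\{\max\Big\{\frac32,\frac s2\Big\},\ \frac{11}2+\sqrt{30}\Big\}.
\]
The new group leaves the exponent unchanged for $s\le3$. For $s>3$ the mixed team has a larger exponent than either of its parts, and the gain stops at $s=11+2\sqrt{30}$.
\end{example}

\medskip
{\bf Conclusion.}
For groups of pursuers starting from finitely many points of $\R^d$, we found the exact power at which the miss distance decays, whenever it tends to zero and exact capture cannot be forced. The speed of a geometric pursuer affects this power only through the region that the pursuer can reach. Spare energy of an integral pursuer multiplies the power by $(1+\kappa)/(1-\kappa)$. We have not determined the logarithmic factor in \eqref{law}, nor the exponent against an evader with a geometric constraint.

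\end{document}
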